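# Tenability and Repetition: Disputes Can Count Identical Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Static tenability, strong tenability and tenability are recent semantics for abstract argumentation in which a defense may depend on the attack it faces. We ask how they respond to repetition. Fix a finite framework and replace one part of it by $n$ identical copies, with no attacks between different copies. For which $n$ can a designated argument be defended?

For admissibility and static tenability, the answer is the same for all large $n$. In contrast, there is a fixed framework in which the argument is tenable, and strongly tenable, exactly when $n$ is prime. We determine all the sets of numbers that arise: for both game-based notions, they are the winning sets of counter games of linear length. Whether an argument survives every finite number of copies is undecidable for both. With countably infinitely many copies the three notions separate: static tenability is decidable, strong tenability is $\Pi^0_1$-complete, and tenability is $\Sigma^1_1$-complete.

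## 1 Introduction

In Dung's argumentation frameworks (AFs) [8], an argument is credulously admissible when a single consistent position containing it answers every attacker. Andrews, San Mauro and Spoerl [1] drop the demand for a single position. *Static tenability* asks for a reply to each consistent attack separately. *Strong tenability* and *tenability* are decided by disputes in which commitments accumulate, and they differ in whether the opponent must defend his own arguments. On finite AFs the first notion is $\Pi^P_2$-complete and the other two are PSPACE-complete [1].

We study debates that contain the same material many times. Three lines of work bear on what one should expect.

- The classical semantics are definable in monadic second-order logic [9], which can count identical components only up to a threshold (see, e.g., [11]).
- Infinite AFs can be presented by automata [5] or by programs. Credulous admissibility is $\Sigma^1_1$-complete for computable AFs, and $\Pi^0_1$-complete for computably finitary ones [2, 3]. This hardness comes from encoding a computation in an infinite attack relation.
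- Games on identical tokens can simulate machines when their moves or winning conditions are designed for the purpose [6, 12].

Identical copies leave no room for encoding a computation in the attack relation, and the rules of a tenability dispute are fixed. We show that these disputes nevertheless behave like the games in the third item. We characterize their dependence on a finite number of copies exactly. We also show that infinitely many copies separate strong tenability from tenability in complexity, which neither finite AFs nor finite repetition does.

Section 2 motivates the questions and Section 3 gives the definitions. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 discusses their limits.

## 2 Motivation

Suppose an inquiry receives $n$ reports. Each gives rise to the same finite pattern of objections and replies, and each bears on the central issues in the same way. No report comments on another. Three questions arise about a claim under dispute.

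**Saturation.** A second report may matter, since the proponent may need two sources for two rebuttals. Is there a point after which further reports make no difference?

**Certification.** If the number of reports is not yet known, can one check that the claim will be defensible whatever it turns out to be?

**Unlimited supply.** If a further report is always available, can one decide whether the claim is defensible?

A one-shot defense treats the reports in bulk, and all three answers are positive. A dispute can take them one at a time. The number of reports whose discussion has reached a given stage then serves as a counter. The difficulty is that the opponent may raise objections in any order and in any quantity, and no attack connects one report to another. We overcome this by giving the proponent a way to *accuse* him of an irregular move. The attacks are arranged so that a true accusation wins the dispute and a false one loses it.

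## 3 Notions of Repetition

### 3.1 Tenability

We recall the definitions of [1] for a single argument $a$ that does not attack itself. Two arguments *conflict* if one attacks the other. Write $A\succeq B$ if $A$ is conflict-free and attacks every member of $B$ that attacks $A$.

**Definition 3.1.** The argument $a$ is *statically tenable* if for every finite conflict-free $B$ there is $C\ni a$ with $C\succeq B$.

In a *dispute*, Pro starts with $P=\{a\}$ and Opp with $O=\emptyset$. Beginning with Opp, the players alternately add finitely many arguments to their own sets, keeping them conflict-free. Pro's moves must achieve $P\succeq O$.

- In the *strong tenability game*, Opp's moves must achieve $P\not\succeq O$.
- In the *tenability game*, they must achieve both $P\not\succeq O$ and $O\succeq P$.

A player who cannot move loses, and Pro wins infinite disputes. The argument is *strongly tenable*, or *tenable*, if Pro has a winning strategy in the corresponding game.

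Strong tenability implies tenability, because the second game only restricts Opp. We use one further result [1, Theorem 4.5]: in any AF, the winner of the strong tenability game is unchanged if each move may add only one argument.

### 3.2 Templates

**Definition 3.2.** A *template* consists of a finite AF $\mathcal F$, a partition of its arguments into a *core* $H$ and a *module* $M$, and an argument $a\in H$ that does not attack itself.

For $1\le n\le\omega$, the AF $\mathcal F[n]$ consists of $H$ and $n$ disjoint copies of $M$. The core together with any one copy carries the attacks of $\mathcal F$, and there are no other attacks.

The *spectrum* of the template under a notion of acceptance is the set of finite $n\geq1$ such that $a$ is accepted in $\mathcal F[n]$.

### 3.3 Counter games

**Definition 3.3.** A *counter game* has finitely many states, an initial state $q_0$, finitely many counters with values in $\mathbb N$, and finitely many *rules* $(q,\mathit{op},R)$. Here $R$ is a set of states, and $\mathit{op}$ is $\mathrm{skip}$, $\mathrm{inc}_c$, $\mathrm{dec}_c$ or $\mathrm{zero}_c$ for a counter $c$. The rule is *enabled* in state $q$, except that $\mathrm{dec}_c$ requires $c$ to be positive and $\mathrm{zero}_c$ requires it to be zero.

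In each round Opp chooses an enabled rule, its increment or decrement (if any) is performed, and Pro chooses the next state from $R$. A player with no choice loses, and Pro wins infinite plays.

On *input* $n$, counter 1 starts at $n$ and the others at $0$. The *winning set* consists of the $n\ge1$ on which Pro wins. The game is *linear* if, for some $K$, every play on every input $n\ge1$ has fewer than $Kn$ rounds.

Counter games are determined, since Opp's wins occur at finite stages. They can express counter programs with zero tests and finite choices by either player, and we describe them in that way.

## 4 Mathematical Analysis

All proofs are given in Section 7. We begin with the notions that saturate.

**Proposition 4.1.** For every template, credulous admissibility of $a$ in $\mathcal F[n]$ is the same for all $n$ with $|H|\le n\le\omega$. Static tenability is the same for all finite $n\ge |H|\,2^{|M|}$.

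Our first main result describes what the other two notions do instead.

**Theorem 4.2.** For a set $S$ of positive integers, the following are equivalent:

1. $S$ is the spectrum of a template under strong tenability;
2. $S$ is the spectrum of a template under tenability;
3. $S$ is the winning set of a linear counter game.

When they hold, one template serves for both (1) and (2).

We call such sets *dispute spectra*. Up to a polynomial rescaling they form a standard complexity class, much as first-order spectra do [10]. Time bounds below refer to the value of $n$, rather than the length of its numeral.

**Proposition 4.3.** If a deterministic one-tape Turing machine decides $S$ in $O(n)$ steps from the binary numeral of $n$, then $S$ is a dispute spectrum. Moreover, $S$ is decidable in time polynomial in $n$ if and only if $\{n^d:n\in S\}$ is a dispute spectrum for some $d\ge1$.

Saturation and certification therefore both fail.

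**Corollary 4.4.** For strong tenability, and also for tenability:

1. Some template has the set of primes as its spectrum.
2. Some template has an EXPTIME-complete spectrum, with numbers written in binary.
3. The set of templates whose spectrum contains every $n\ge1$ is $\Pi^0_1$-complete. Hence no computable function of the template bounds the least missing number, when there is one.

### 4.1 Repetition in the infinite setting

The AF $\mathcal F[\omega]$ is described by a finite object, and every permutation of its copies is an automorphism. Our second main result classifies acceptance in these frameworks. Completeness refers to many-one reductions.

**Theorem 4.5.** Given a template, the problem of whether $a$ is accepted in $\mathcal F[\omega]$ is:

1. decidable for static tenability;
2. $\Pi^0_1$-complete for strong tenability;
3. $\Sigma^1_1$-complete for tenability.

The last item is the largest complexity that tenability can have on any computable AF. It comes from Opp's duty to defend himself. By attacking him from many copies at once, Pro forces him to respond in each of them, and so she names an arbitrary number in a single move. In particular, no arithmetical condition on the finite verdicts determines tenability in $\mathcal F[\omega]$ for all templates.

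## 5 Comparison to other semantics

| Notion | Spectra | Acceptance in $\mathcal F[\omega]$ |
|---|---|---|
| Credulous admissibility | finite or cofinite | decidable |
| Static tenability | finite or cofinite | decidable |
| Strong tenability | winning sets of linear counter games | $\Pi^0_1$-complete |
| Tenability | winning sets of linear counter games | $\Sigma^1_1$-complete |

By the usual Ehrenfeucht–Fraïssé argument, a monadic second-order sentence has the same truth value in $\mathcal F[n]$ for all large finite $n$. The classical semantics covered by [9] thus have finite or cofinite spectra. By Corollary 4.4, neither game-based notion is definable in that logic, even on finite AFs.

The closest earlier result we know is due to Bérard, Bollig, Lehaut and Sznajder [6]. In their parameterized vector games, two players advance identical tokens through finitely many locations. They prove undecidability by simulating counter machines, and our representation of counters is of the same kind. Their games come with freely chosen counting conditions that each move must meet. Here all conditions must be enforced by binary attacks under the fixed rules of a dispute.

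Larsson and Wästlund [12] obtain universality for games on heaps of matches. The proof of Proposition 4.3 adapts the tableau game of Chandra, Kozen and Stockmeyer [7]. That choosing arbitrary numbers makes termination $\Pi^1_1$-complete is familiar from the theory of countable nondeterminism [4].

## 6 Discussion

None of the definitions in [1] mentions the number of arguments on either side. Even so, in a fixed finite template, adding one more identical report can reverse the verdict of a dispute infinitely often. An implementation of either game-based notion therefore cannot safely truncate repeated material at a fixed threshold. For static tenability it can, at the threshold in Proposition 4.1.

Our templates are engineered and large. They show what the semantics permit, and make no claim about frameworks extracted from real evidence.

### Conclusions and future work

Finite repetition gives strong tenability and tenability the same spectra, while infinite repetition places them at different levels of undecidability. We do not know the smallest module with a spectrum that is neither finite nor cofinite. It would also be useful to find natural conditions on templates that restore saturation.

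## 7 Supplementary Material

### 7.1 From counter games to templates

In the *lenient game*, Opp's moves need only achieve $O\succeq P$. Pro's rules are unchanged.

**Lemma 7.1.** If Opp wins the lenient game, then $a$ is not tenable.

*Proof.* Whenever his strategy proposes a set $O$ with $P\succeq O$, he imagines that Pro adds nothing, and consults the strategy again. This cannot continue forever, since the strategy wins. The first proposal with $P\not\succeq O$ is legal in the tenability game, and he plays it. Pro's replies are the same in both games, so eventually she has none. ∎

Fix a counter game $G$. Replace each rule $(q,\mathrm{inc}_c,R)$ by $(q,\mathrm{inc}_c,\{q^*\})$ and $(q^*,\mathrm{skip},R)$, with $q^*$ new. Then record the round number modulo 3 in the state. This preserves the winner and at most doubles the length of plays. So we may assume:

- **(N1)** Only skip rules leave a state that can be entered by an increment.
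- **(N2)** Each state has a *phase* in $\mathbb Z_3$, and every rule raises the phase by 1.

#### The forest

We build trees whose levels alternate between *claims* and *objections*, with a claim at the root. Claims carry labels, which determine their descendants as follows.

| Label of a claim | Its child objections | Labels of that objection's children |
|---|---|---|
| fresh | start | $(q_0,\text{spent})$ |
| fresh | apply $\rho$, for each rule $\rho=(q,\mathit{op},R)$ that is not a decrement | $(q',\ell)$ for $q'\in R$, where $\ell=c$ if $\mathit{op}=\mathrm{inc}_c$, and $\ell=\text{spent}$ otherwise |
| a counter $c$ | apply $\rho$, for each $\rho=(q,\mathrm{dec}_c,R)$ | $(q',\text{spent})$ for $q'\in R$ |
| $(q,\ell)$ | retire $q$ | $\ell$ |
| spent | none | |

Every branch has at most nine nodes. Given $K\geq1$, the forest consists of $K$ trees with root labeled fresh and one *input tree* with root labeled by counter 1. Write $u\le u'$ if $u$ lies on the path from the root to $u'$, endpoints included.

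A claim labeled $(q,\ell)$ is *live*, with *state* $q$. For a set $X$ of nodes, let $L(X)$ be the set of states of its live claims. Call $X$ a *foul* if it contains one of the following:

- **(F1)** a start objection, while $L(X)\ne\emptyset$;
- **(F2)** an objection apply $(q,\mathit{op},R)$, while either $L(X)\ne\{q\}$, or $\mathit{op}=\mathrm{zero}_c$ and $X$ contains a claim labeled $c$;
- **(F3)** an objection retire $q$, while $L(X)$ has no state whose phase is one more than that of $q$.

#### The template

The core contains $a$, an argument $\varphi_X$ for each foul $X$, and an argument $e_u$ for each node $u$. The module contains every non-root node, together with arguments $w_u$ for each node $u$, $v_s$ for each claim $s$, and $\bar t$ for each objection $t$. When used as an argument, a root means $a$.

Below, $s$ ranges over claims and $t,t'$ over objections. The symbol $\to$ denotes a one-way attack and $\leftrightarrow$ a mutual one. Module arguments attack each other only within one tree. The attacks are:

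1. $t\to s$ if $t$ is a child of $s$; $s\leftrightarrow t$ if $s$ is a child of $t$; and $t\leftrightarrow t'$ for distinct siblings.
2. $\varphi_X\leftrightarrow t$ for all $X$ and $t$.
3. $e_u\to\varphi_X$ if $u\in X$; and $e_u\leftrightarrow w_u$.
4. $v_s\to\varphi_X$ if $s\notin X$; and $t\to v_s$ if $t$ is a child of $s$.
5. $\bar t\to w_u$ if $t\le u$; and $t\to\bar t$.
6. $w_u\leftrightarrow w_{u'}$ if $u\ne u'$; and both $w_u\leftrightarrow s$ and $w_u\leftrightarrow v_s$ if $s\not\le u$.

Informally, $\varphi_X$ is the accusation that the discussion stands at the nodes of $X$. Opp demands evidence with $e_u$, and Pro supplies it with $w_u$. He exposes false evidence with $\bar t$, and an omission with $v_s$.

A *cell* is one tree in one copy of the module. An *arrangement* marks one node in each cell. The cell's *path* consists of the nodes $\le$ its marker. A cell is *resting* if its marker is a claim, and *pending* otherwise.

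A *census* of an arrangement consists of the markers of all resting cells and at most one node from each pending cell. That node must be the marker, its parent, or one of its children.

**Lemma 7.2 (True accusations).** Suppose Pro is to move, and there is an arrangement such that:

- every member of $P\setminus\{a\}$ is a claim on a path;
- $O$ contains every objection on a path;
- the set $X$ of marked nodes is a foul.

Then Pro wins both the strong tenability game and the tenability game.

*Proof.* Let $C$ consist of $P$, $\varphi_X$, and, in each cell, $w_u$ for its marker $u$. This set is conflict-free. We show that every attacker of $C$ is attacked by $C$ or by $O$. Only one-way attacks need checking.

Objections are attacked by $\varphi_X$. If $e_u$ attacks $\varphi_X$, then $u$ is marked in some cell, and $w_u$ attacks $e_u$. If $\bar t$ attacks a chosen $w_u$, then $t$ is on the path, so $t\in O$.

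Finally, let $v_s$ attack $\varphi_X$ from a cell with marker $u$. Then $s\ne u$. If $s\not\le u$, then $w_u$ attacks $v_s$. If $s<u$, then the child of $s$ on the path belongs to $O$ and attacks $v_s$.

Opp can never hold an argument attacked by $O$. So from now on Pro adds one attacker from $C$ for each of his arguments that $C$ attacks. These moves are always legal. ∎

**Lemma 7.3 (False accusations).** Suppose Opp is to move in the lenient game, and there is an arrangement such that:

- $O$ consists of the objections on the paths;
- $P$ contains every non-root claim on a path, and some $\varphi_X$;
- no census is a foul.

Then Opp wins.

*Proof.* Because of $\varphi_X$, Pro can never hold an objection. Opp adds $e_u$ for all $u\in X$. For each such $u$, Pro must hold $w_u$ in some cell $i(u)$. These cells are distinct by item 6.

If some objection $t\le u$ of cell $i(u)$ is not in $O$, Opp adds $\bar t$ there. Its only attacker is $t$, so Pro has no reply.

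If some cell rests at $s\notin X$, he adds $v_s$ there. Its attackers are the children of $s$ and the arguments $w_u$ with $s\not\le u$. The latter exist only for non-root $s$, and then conflict with $s\in P$. Again she has no reply.

These moves are legal. They keep $O$ conflict-free, and the only one-way attacks on Opp's arguments come from objections.

It remains to show that one of the two cases occurs. Suppose not, and let $u\in X$. Since $w_u$ does not conflict with $P$, every claim on the path of $i(u)$ is $\le u$. Also, every objection $\le u$ lies on that path. Hence $u$ is the marker if $i(u)$ is resting, and is the marker, its parent or its child if $i(u)$ is pending. As $X$ contains all resting markers, the foul $X$ is a census, a contradiction. ∎

#### Simulating the game

Consider an arrangement in which all cells rest. A child $t$ of some cell's marker is *fair* if $t$, together with the markers of all the other cells, is not a foul. To *answer* $t$ is to move that cell's marker to a child of $t$.

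The *value* of counter $c$ is the number of cells whose marker is labeled $c$ or $(q,c)$ for some $q$. An arrangement is *initial* if all markers are at roots, and *settled* if exactly one marker is live. It is *unsettled* if exactly two are live, with states $q,q'$ whose phases are $j,j+1$ respectively.

**Lemma 7.4.**

1. In the initial arrangement, exactly the start objections are fair. Answering one gives a settled arrangement with state $q_0$.
2. In a settled arrangement, every fair objection applies an enabled rule. If a fresh cell remains, every enabled rule is applied by some fair objection. Answering performs the operation, chooses a successor $q'$, and gives an unsettled arrangement.
3. In an unsettled arrangement, only retire $q$ is fair. Answering it gives a settled arrangement with state $q'$ and the same counter values.

*Proof.* Initially no marker is live, so (F2) excludes every apply objection and no retire objection is available.

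In a settled arrangement with state $q$, (F1) excludes start and (F3) excludes retire. By (F2), an applied rule must leave $q$. If it is a decrement or a zero test, (N1) shows that the live marker is labeled $(q,\text{spent})$. The value of $c$ is then the number of markers labeled $c$. So a decrement is available, and a zero test is fair, exactly when it is enabled. The effect of answering follows from the table and (N2).

In an unsettled arrangement, (F1) and (F2) exclude start and apply, as $q\ne q'$. Condition (F3) permits retire $q$. It excludes retire $q'$, because $j\ne j+2$ in $\mathbb Z_3$. ∎

**Proposition 7.5.** Let $n\ge1$ be finite, and suppose every play of $G$ on input $n$ has fewer than $Kn$ rounds. If Pro wins $G$ on input $n$, then $a$ is strongly tenable in $\mathcal F[n]$. Otherwise $a$ is not tenable there.

If the input tree is omitted, the same conclusions hold for $\mathcal F[\omega]$ and input $0$, with no assumption on lengths.

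*Proof.* The initial arrangement has the correct counter values.

Suppose Pro wins $G$. She maintains an arrangement of resting cells, starting with the initial one. Her set consists of the claims on the paths, and all objections on the paths belong to $O$. Call an objection in $O$ *due* if it is a child of its cell's marker.

On her turn she treats due objections one at a time. If the one she selects is not fair, she marks it and wins by Lemma 7.2. If it is fair, she answers it and adds the new marker to $P$. By Lemma 7.4 this simulates a play of $G$, and her winning strategy supplies an answer to each apply objection.

Since $O$ is finite, eventually nothing is due. Then $P\succeq O$. Indeed, the only one-way attackers of $P$ are children of its claims. As sibling objections conflict, such a child in $O$ is either due or on a path. In the latter case the next claim on the path attacks it. So Pro always has a move.

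Suppose Opp wins $G$. In the lenient game he raises one fair objection per move, and marks it. He begins with start. He then alternates between applying the rule chosen by his strategy and retiring the older live cell. There are enough fresh cells, since he uses one to start and at most one per round. His moves are legal, because his set is conflict-free and all attacks on objections are mutual.

His pending objection $t$ attacks its parent, which is in $P$. Pro cannot use a sibling of $t$, since that also attacks the parent. So she must hold a child of $t$ or some $\varphi_X$. If she holds no $\varphi_X$, he moves the marker to one of the children she holds and continues, ignoring her other arguments. His strategy eventually selects a rule with no successor, so she eventually loses or holds some $\varphi_X$.

In the latter case he leaves $t$ pending. Every foul contains an objection. The only census containing an objection consists of $t$ and the other cells' markers, and it is not a foul because $t$ is fair. Lemmas 7.3 and 7.1 finish the proof. ∎

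### 7.2 Omitted proofs in Section 4

*Proof of Proposition 4.1.* Put $h=|H|$. For $B\subseteq\mathcal F[n]$, the *type* of a copy is the subset of $M$ that $B$ selects in it. The *profile* of $B$ records $B\cap H$ and the number of copies of each type, truncated at $h$. It determines whether $B$ is conflict-free.

We claim that it also determines whether some $C\ni a$ satisfies $C\succeq B$. Let such a $C$ be given, and let $B'\subseteq\mathcal F[n']$ have the same profile. For each core argument that $C$ attacks from a copy, select one such copy. At most $h$ copies are selected. So there is a type-preserving map $g$ from the copies of $\mathcal F[n']$ to those of $\mathcal F[n]$ whose range includes all selected copies.

Extend $g$ to arguments, fixing the core, and put $C'=g^{-1}(C)$. As $g$ preserves attacks, $C'$ is conflict-free. If $y\in B'$ attacks $C'$, then $g(y)\in B$ attacks $C$, so some $x\in C$ attacks $g(y)$. If $y$ is in the core, we may take $x$ in the core or in a selected copy. Otherwise $x$ is in the core or in the copy of $g(y)$. In both cases some preimage of $x$ attacks $y$. This proves the claim.

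For admissibility, take $B$ to be the whole framework. Its profile is constant for $h\le n\le\omega$. For static tenability and finite $n\ge h2^{|M|}$, the profiles that occur are exactly those in which some type has count $h$. This does not depend on $n$. ∎

*Proof of Theorem 4.2.* Proposition 7.5 shows that (3) implies (1) and (2), with one template.

Conversely, fix a template and one of the two games. Up to permuting copies, a position is given by $P\cap H$, $O\cap H$, and, for each pair $p,o\subseteq M$, the number of copies in which the players hold $p$ and $o$. Store the core sets and the turn in the state, and the numbers in counters. Let counter 1 correspond to $(\emptyset,\emptyset)$.

A player moves by adding new arguments one at a time and then declaring the move finished. Each addition changes the state or transfers a unit between two counters. Conflict-freeness and the relations $P\succeq O$ and $O\succeq P$ depend only on the core sets and on which counters are nonzero. The game tests these after each declaration, and an illegal move loses.

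This counter game has the same winner as the dispute. Every legal move changes the truth value of $P\succeq O$, so it adds an argument. There are at most $2(|H|+n|M|)$ additions in total, and each addition or declaration takes boundedly many rounds. The game is therefore linear. ∎

*Proof of Proposition 4.3.* Give the machine a one-way infinite tape, with the least significant digit in square $0$. Arrange that after at most $Kn$ steps it idles with its verdict in square $0$.

Let $\gamma(\tau,x)$ be the content of square $x$ at time $\tau$, including the machine's state if the head is there. Put $\gamma(\tau,-1)=\#$. For a fixed function $f$,
$$\gamma(\tau+1,x)=f\big(\gamma(\tau,x-1),\gamma(\tau,x),\gamma(\tau,x+1)\big).$$

The game keeps $n,\tau,x$ in counters and an asserted value of $\gamma(\tau,x)$ in its state. It first sets $\tau=Kn$ and $x=0$, and asserts acceptance.

While $\tau>0$, Pro names a triple that $f$ maps to the asserted value. Its first entry must be $\#$ exactly when $x=0$, and its other entries must differ from $\#$. Opp selects an entry other than $\#$ as the next assertion, and $\tau$ and $x$ are adjusted.

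At $\tau=0$ the game computes $\gamma(0,x)$ by halving $n$ a total of $x$ times, and Pro wins if the assertion is correct. The halving takes $O(x+n+n/2+\cdots)=O(n)$ rounds, so the game is linear. Pro can keep a true assertion true, and Opp can keep a false one false. Thus the winning set is $S$.

Now suppose a one-tape machine decides $S$ in time $O(n^d)$. Given $N$, extracting an exact $d$-th root, if there is one, takes time polylogarithmic in $N$. So $\{n^d:n\in S\}$ is decidable in time $O(N)$, and it is a dispute spectrum.

Conversely, the counters of a linear game stay $O(n)$. The game thus has polynomially many configurations, and backward induction decides it in time polynomial in $n$. Applying this to input $n^d$ decides $S$. ∎

*Proof of Corollary 4.4.* For (1), trial division takes time $\sqrt n\,(\log n)^{O(1)}$ on one tape, which is $O(n)$.

For (2), padding gives an EXPTIME-complete set $S$ of binary numerals decidable in time polynomial in their value. The map $n\mapsto n^d$ reduces $S$ to a dispute spectrum. Every dispute spectrum is in EXPTIME by the last paragraph of the preceding proof.

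For (3), the set is $\Pi^0_1$ because each finite case is decidable. Given a counter machine, form the linear game that runs it for $n$ steps from zero, with Opp winning if it halts. The corresponding template can be computed from the machine. Its spectrum contains every $n$ exactly when the machine never halts, and non-halting is $\Pi^0_1$-complete [13]. A computable bound on the least missing number would decide this problem. ∎

### 7.3 Omitted proofs in Section 4.1

A counter game *with guessing* has some states designated as *guessing states*. On entering one, Pro adds any natural number to counter 1. We require that a guessing state $g$ is not initial and is entered only by rules $(q,\mathrm{skip},\{g\})$. It must be left by exactly one rule $(g,\mathrm{skip},\{g'\})$, where $g'$ is not a guessing state. The normalization giving (N1) and (N2) preserves these requirements.

We modify the construction of Section 7.1. Take $K=1$ and replace the input tree by a tree with a *dormant* root. This root has two child objections, *admit* and *reject*. Each has one child, labeled by counter 1 and by spent respectively, below which the table applies. We call admit and reject *side* objections, and all others *main* objections.

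The dormant root is a module argument $d$, distinct from $a$. Pro *offers* a cell by playing $d$ in it. There are two further kinds of foul:

- **(F4)** $X$ contains two distinct main objections;
- **(F5)** $X$ contains reject, and $L(X)$ contains a guessing state.

Items 1–6 define attacks for the enlarged forest and family of fouls. Finally, add core arguments $r,b,z$, with the attacks
$$r\to a,\qquad b\leftrightarrow r,\qquad d\to r,\qquad z\leftrightarrow b,\qquad z\leftrightarrow d,\qquad z\to t\ \text{ for every objection }t.$$
Lemma 7.4 remains true of main objections, since (F4) and (F5) do not affect their fairness.

**Proposition 7.6.** In this template, $a$ is tenable in $\mathcal F[\omega]$ if and only if Pro wins $G$ on input $0$.

*Proof.* **Suppose Pro wins $G$.** If Opp's first move omits $r$, it contains an objection, and Pro replies $\{a,z\}$. To defend the objection against $z$, he must add $b$ or a copy of $d$. Both conflict with $r$. But $\{a,z\}$ attacks all of its attackers except $r$, so he has no legal move.

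If his first move contains $r$, Pro includes $b$ in her reply. Since $b$ attacks both $r$ and $z$, Lemma 7.2 still holds with $b\in P$. It also remains true that $P\succeq O$ when nothing is due. Here a side objection counts as due only if she has offered its cell. She follows the strategy of Proposition 7.5 with three additions.

(i) Before treating a main objection, she checks whether main objections are due at two distinct nodes. If so, they lie in different cells, since siblings conflict. She marks both, and wins by (F4) and Lemma 7.2.

(ii) Suppose she has just answered an apply objection by a claim with a guessing state. The only fair main objection now retires the older live cell. It is not due, since otherwise (i) would have applied before her answer. So if anything is due, she wins by Lemma 7.2. If nothing is due, she ends her move by offering $N$ cells in which Opp has played nothing, where $N$ is the guess prescribed by her strategy.

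(iii) Each offered $d$ attacks $r$, so Opp's next move must attack it. He cannot use $z$, which conflicts with his objections. He therefore raises admit or reject in each offered cell, and she treats these first. If there is a reject, she marks it and wins by (F5) and Lemma 7.2. Otherwise she answers every admit, which increases counter 1 by $N$.

The simulated play follows her winning strategy, so she always has a move.

**Suppose Opp wins $G$.** He opens the lenient game with $r$ and a start objection. Pro must attack $r$, so she holds $b$ or a copy of $d$ and can never hold $z$.

As long as she holds no $\varphi_X$, she must hold a child of every pending objection, and he moves the markers accordingly. He then raises the next main objection as in Proposition 7.5. In the same move he raises and marks a side objection in each newly offered cell. This defends $r$, so his move is legal.

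Call the arrangement *open* if a claim with a guessing state is the marker of a resting cell, or is the parent or a child of the pending main objection. He chooses admit when the arrangement is open, and reject otherwise.

Each visit to a guessing state $g$ makes the arrangement open for four consecutive main objections. These apply the rule into $g$, retire its predecessor, apply the rule out of $g$, and retire $g$. None is a zero test, and after the first he has no choice of rule. Once all four have been answered, the cells admitted along with them rest at claims labeled by counter 1. He reports their number to his strategy as Pro's guess. The simulated play is thus a play of $G$ that he wins, so Pro eventually loses or holds some $\varphi_X$.

At that point he leaves all pending cells pending. We check that no census is a foul.

- Only one main objection $t$ is pending, so (F4) cannot hold.
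- A census satisfying (F1), (F2) or (F3) would use $t$ for its cell. Cells pending at side objections contribute no live claims. They contribute a counter label only when the arrangement is open, and then $t$ is not a zero test. Since $t$ is fair, none of these conditions holds.
- A reject is pending only when the arrangement is not open. Then no census contains a claim with a guessing state, so (F5) cannot hold.

These observations survive further offers, provided he treats them by the same rule. He now follows the proof of Lemma 7.3, keeping $r$. In each of its two moves he first raises the side objections needed for new offers, and only then chooses his other arguments. This defends $r$, and the absence of $z$ from $P$ leaves the rest of that proof unchanged. By Lemma 7.1, $a$ is not tenable. ∎

*Proof of Theorem 4.5.* (1) The profiles of finite subsets of $\mathcal F[\omega]$ are exactly those in which the empty type has count $h=|H|$. Each occurs in $\mathcal F[h2^{|M|}]$. By the claim in the proof of Proposition 4.1, it suffices to check these finitely many profiles there.

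(2) By [1, Theorem 4.5], we may restrict every move to one new argument. Up to permuting copies, each position then has a finite, computable list of successors. By König's lemma, Opp wins exactly when he can force a win within some fixed number of moves. For each number this is decidable, so strong tenability is $\Pi^0_1$.

For hardness, regard a counter machine started from zero as a game that Opp wins when the machine halts. Then apply the last part of Proposition 7.5.

(3) Positions are finite and legality is decidable. Being a winning strategy for Pro is therefore an arithmetical property, and tenability is $\Sigma^1_1$. The same argument applies to any computable AF.

For hardness, take a uniformly computable sequence of trees $T_e\subseteq\mathbb N^{<\omega}$ such that $\{e:T_e\text{ has an infinite path}\}$ is $\Sigma^1_1$-complete [14]. Counter programs compute all computable functions [13]. So from $e$ we can build a game with guessing that stores a code for a finite sequence, initially empty, and repeats the following steps:

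1. Empty counter 1 and let Pro guess its value.
2. Append that value to the sequence.
3. Decide whether the sequence belongs to $T_e$, and declare Opp the winner if it does not.

Pro wins exactly when $T_e$ has an infinite path. Proposition 7.6 effectively turns this game into a template in which $a$ is tenable in $\mathcal F[\omega]$ exactly in that case. ∎
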